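\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}
\newcommand\TM{\mathcal{M}}
\newcommand\FP{\mathsf{FP}}
\newcommand\ii{\mathrm{i}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Init}{Init}
\DeclareMathOperator{\Out}{Out}
\newcommand\myparagraph[1]{\medskip\noindent\textbf{#1}}

\title{Primitive Recursion without a Step Size\\
{\large Quadratic Maps Compute from Raw Integers in Quasi-Linear Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
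How much can a fixed polynomial map compute, and how fast, when it is given an integer and nothing else? Bournez characterized the primitive recursive functions by iteration of a polynomial map that receives the input together with a sufficiently small step size. His later characterization of polynomial time also relies on a small parameter chosen according to the input.

We prove that such a parameter is unnecessary, even for efficient computation. For every Turing machine there is a quadratic map with dyadic coefficients whose orbit from $(x,0,\ldots,0)$ displays the output of the machine at all times after $O(\tau\log\tau)$ iterations. Here $\tau$ is the running time plus the binary length of $x$. One coordinate certifies that the output is ready. This gives characterizations of primitive recursion and of every Grzegorczyk class from the third on. Under a numerical stability condition it also characterizes $\FP$. The degree is optimal, and the time bound is optimal up to its logarithmic factor.

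We also show that a fast computation from a raw input must in general pass through numbers of superpolynomial length. The main tool for recovering from this growth is a polynomial clock whose gates become doubly exponentially small at geometrically spaced times.
\end{abstract}

\section{Introduction}

Turing machines can be simulated by recurrent networks with a piecewise linear activation~\cite{SS95}, by trigonometric maps~\cite{KM99}, and by polynomial differential equations~\cite{GCB08,BGP17}. Each of these models has access to a bounded nonconstant function, and can use it to bring an arbitrarily large number under control. The iteration $z_{n+1}=P(z_n)$ of a polynomial map has no such function. At any fixed time, each coordinate either ignores the input or is unbounded as a function of it.

\myparagraph{The step size as a resource.}
The main theorem of Bournez~\cite{Bou26a} describes the primitive recursive functions in several dynamical models. The model that is both discrete and polynomial starts from $(x,2^{-s},0,\ldots,0)$, where $s$ must exceed a primitive recursive threshold $S(x)$. The number $2^{-s}$ is the step of an Euler scheme, and is interpreted there as the resource that replaces continuous time. Whoever starts the system must therefore know in advance how large the computation will be. We remove this requirement.

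\myparagraph{Main results.}
We say that a system \emph{settles} on $f(x)$ by time $T(x)$ if its output coordinates are within $\frac14$ of $f(x)$ at every time $n\ge T(x)$.

\begin{theorem}[Main theorem, informal\footnote{The formal statements are Theorems~\ref{thm:simulation} and~\ref{thm:equivalence}.}]
Let $f:\N^d\to\N^e$.
\begin{enumerate}
\item If a Turing machine computes $f$ in time $\tau(x)\ge2$, at least the binary length of $x$, then a fixed quadratic map started from $(x,0,\ldots,0)$ settles on $f(x)$ by time $O(\tau(x)\log\tau(x))$.
\item The function $f$ is primitive recursive if and only if a fixed quadratic map started from $(x,0,\ldots,0)$ settles on $f(x)$ by a primitive recursive time. The same holds for each Grzegorczyk class $\mathcal{E}^r$ with $r\ge3$.
\item If $f$ has polynomial output length, then $f\in\FP$ if and only if a fixed quadratic map started from $(x,1,0,\ldots,0)$ settles on $f(x)$ in polynomial time, and does so under relative rounding errors at polynomial precision.
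\end{enumerate}
\end{theorem}

Item~2 strengthens the polynomial-map characterization of~\cite{Bou26a}: the step size disappears, the degree is two, the output persists, and the equivalence holds level by level. Items~1 and~3 carry it down to feasible computation. Our proofs do not use the results of~\cite{Bou26a}, and we do not revisit its neural and continuous-time models.

\begin{remark}
Persistence of the output matters. In the discrete models of~\cite{Bou26a} the output is read at a single prescribed time. With that convention, the map $z\mapsto z+1$ observed at time $f(x)$ already computes any scalar primitive recursive $f$. A settling time can be replaced by any larger one, so it cannot carry the answer.
\end{remark}

\myparagraph{What the construction shows.}
A natural plan is to try the parameters $2^{-k}$ for $k=k_0,2k_0,4k_0,\ldots$ in turn. The obstacle is that the early attempts, in which $2^{-k}x$ is still large, diverge doubly exponentially. The next attempt can begin only after the registers have been multiplied by a doubly exponentially small number. This multiplier must then return to $1$ at once and stay there for a long time, and it must itself come from a polynomial iteration. Lemma~\ref{lem:clock} constructs such a multiplier, and is the main new ingredient. With it, generating the parameter internally costs only a constant factor in time.

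\myparagraph{Related work.}
The closest result is Bournez's later simulation~\cite[Theorem~1]{Bou26b}. It reads a raw integer of length $\ell$ and simulates $T$ steps in space $H$ by $O(s(T+s))$ iterations of a polynomial map. It needs a supplied scale $2^{-s}$ with $s\ge C(1+\ell+H+\log(T+2))$, and yields characterizations of $\mathsf{P}$, $\FP$ and $\mathsf{PSPACE}$ with such a scale. We remove the scale and replace this time bound, which is quadratic in the worst case, by a quasi-linear one. That simulation has other properties which ours lacks: it stays in a compact box, tolerates additive noise, and works for all Euler steps in $(0,1]$ and for the flow. Proposition~\ref{prop:overshoot} shows that without a scale even a much weaker form of boundedness has to be given up.

Moosbrugger~\cite{Moo26} simulates two-counter machines by polynomial maps with no precision parameter, and deduces that positivity is undecidable, already in degree two. There the counters enter the initial point as exponents, and the control state is read by comparing two growing coordinates. The input is thus encoded, and no coordinate settles on the output. Two devices that we use appear in that paper: storing a counter as a power of a base, and raising the base to a fixed power at every step.

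Our other tools are classical. The stack code is that of Siegelmann and Sontag~\cite{SS95}. Digits are read from phases as in Kitaev's phase estimation~\cite{Kit95}, with two hypotheses kept in parallel as in a carry-select adder. Cubic amplification of Boolean values, also used in~\cite{Bou26b}, and degree reduction by adding monomials are standard.

\section{The cost of a raw input in discrete polynomial dynamics}
\label{sec:lower}

We write $\|\cdot\|$ for the sup norm, $\log$ for the binary logarithm and $F^{[n]}$ for the $n$-th iterate of $F$. The \emph{length} $\ell(x)$ of $x\in\N^d$ is the least $\ell\ge1$ with $\|x\|<2^\ell$.

\begin{definition}[Closed polynomial system]
A \emph{closed system} consists of a polynomial map $P:\R^m\to\R^m$ with rational coefficients, a fixed vector $a\in\Q^{m-d}$, and a projection $\pi_I$ onto $e$ coordinates. Its orbit on $x\in\N^d$ is $z_n(x)=P^{[n]}(x,a)$. It is \emph{raw} if $a=0$, and \emph{dyadic} if the entries of $a$ and the coefficients of $P$ lie in $\Z[\frac12]$. It \emph{computes $f$ with settling time} $T:\N^d\to\N$ if
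\[
\|\pi_I(z_n(x))-f(x)\|\le\tfrac14\qquad\text{for all $x$ and all $n\ge T(x)$.}
\]
\end{definition}

The parity function already shows the limits of this model. For the rest of the section, fix a closed system of degree $\Delta$ that computes $x\bmod2$ with settling time $T$. Put $T^*(y)=\max_{x\le y}T(x)$. The output $p_n(x)=\pi_I(z_n(x))$ is a polynomial in $x$ of degree at most $\Delta^n$.

\begin{proposition}[Degree, time and coefficients]
\label{prop:lower}
We have $\Delta\ge2$ and $T^*(y)\ge\log y/\log\Delta$ for all $y\ge1$. The coefficients of $P$ and the entries of $a$ are not all integers.
\end{proposition}

\begin{proof}
For $n=T^*(y)$, the polynomial $p_n-\frac12$ changes sign at least $y$ times on $[0,y]$. Hence $\Delta^n\ge y$, which gives the first two claims. With integer data and $n=T^*(3)$, we would have $p_n\in\Z[x]$, $p_n(0)=0$ and $p_n(3)=1$. This is impossible modulo~$3$.
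\end{proof}

\begin{proposition}[Fast systems must overshoot]
\label{prop:overshoot}
Let $y\ge1$ and $n=T^*(y)$. Some integer $x\in[0,2\Delta^{2n}]$ satisfies $|p_n(x)|\ge2^{y-3}$. Consequently, if $T(x)$ is polynomially bounded in $\ell(x)$, then $\log(1+\|z_n(x)\|)$ is not bounded by any polynomial in $n+\ell(x)$.
\end{proposition}

\begin{proof}
Put $X=2\Delta^{2n}\ge y$ and $\mu=\max_{[0,X]}|p_n|$. Markov's inequality states that a polynomial $p$ of degree at most $r$ satisfies $\max|p'|\le(2r^2/X)\max|p|$ on $[0,X]$. So all derivatives of $p_n$ are bounded by $\mu$ on this interval.

The numbers $p_n(j)-\frac12$, for $0\le j\le y$, alternate in sign and have modulus at least $\frac14$. The $y$-th finite difference of $p_n$ at $0$ therefore has modulus at least $2^{y-2}$. It is a value of $p_n^{(y)}$ on $[0,y]$, so $\mu\ge2^{y-2}$. At an integer nearest to a point where $\mu$ is attained, $|p_n|\ge\mu/2$. Under the last hypothesis, both $n$ and $\ell(x)$ are polynomially bounded in $\log y$, and the final claim follows.
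\end{proof}

\section{Formal framework and main theorems}
\label{sec:formal}

\subsection{Rounding errors}

Proposition~\ref{prop:overshoot} rules out characterizing $\FP$ by closed systems whose states fit in polynomially many fixed-point digits. We use floating-point errors instead.

For a polynomial map $P$, let $P^\sharp$ be obtained by replacing each coefficient by its absolute value. At nonnegative arguments,
\[
(P\pm Q)^\sharp\le P^\sharp+Q^\sharp,\qquad (PQ)^\sharp\le P^\sharp Q^\sharp,\qquad (P\circ Q)^\sharp\le P^\sharp\circ Q^\sharp .
\]
Absolute values and inequalities of vectors are taken coordinatewise.

\begin{definition}[Stable computation]
An \emph{$\eta$-orbit} of a closed system on $x$ is a sequence $z_0,\ldots,z_N$ with
\[
|z_0-(x,a)|\le\eta\,|(x,a)|,\qquad |z_{n+1}-P(z_n)|\le\eta\,P^\sharp(|z_n|).
\]
The system computes $f$ \emph{stably} with settling time $T$ if there is an integer $c\ge1$ such that $\|\pi_I(z_N)-f(x)\|\le\frac14$ for all $x$, all $N\ge T(x)$, and all $\eta$-orbits $z_0,\ldots,z_N$ on $x$ with $\eta\le2^{-(N+\ell(x)+c)^c}$.
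\end{definition}

The exact orbit is the case $\eta=0$. Positive $\eta$ is needed only for the characterization of $\FP$.

\subsection{Main theorems}

Let $\TM$ be a deterministic multitape Turing machine that computes a partial function $f$ from $\N^d$ to $\N^e$ in binary notation. Let $\tau(x)$ be $2+\ell(x)$ plus the running time of $\TM$ on $x$. It is infinite if $\TM$ does not halt.

\begin{theorem}[Quasi-linear simulation from a raw input]
\label{thm:simulation}
There are a constant $C$ and a raw dyadic system of degree two, with a designated flag coordinate $\varphi$, such that the following hold for all $x\in\N^d$ and $n\in\N$.
\begin{enumerate}
\item[(a)] If $n\ge C\tau(x)\log\tau(x)$, then $\|\pi_I(z_n(x))-f(x)\|\le2^{-n/C}$ and $\varphi_n\ge\frac12$.
\item[(b)] If $\varphi_n\ge\frac12$, then $\TM$ halts on $x$ and $\|\pi_I(z_n(x))-f(x)\|\le\frac14$.
\end{enumerate}
There is also a dyadic system of degree two with $a=(1,0,\ldots,0)$ for which the output bound in~(a) holds at the end of every $\eta$-orbit $z_0,\ldots,z_n$ with $\eta\le2^{-(n+C)^4}$.
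\end{theorem}

By~(b), an observer needs no time bound and can simply wait for the flag. Taking $\TM$ universal gives one quadratic map for all computable functions of a given arity, with the program as an extra input.

\begin{theorem}[Main equivalence]
\label{thm:equivalence}
Let $\mathcal{C}$ be the class of primitive recursive functions, a Grzegorczyk class $\mathcal{E}^r$ with $r\ge3$, or the class of total computable functions. The following conditions on $f:\N^d\to\N^e$ are equivalent:
\begin{enumerate}
\item $f\in\mathcal{C}$;
\item a raw dyadic system of degree two computes $f$ with a settling time in $\mathcal{C}$;
\item a closed system computes $f$ with a settling time in $\mathcal{C}$.
\end{enumerate}
If $\ell(f(x))$ is polynomially bounded in $\ell(x)$, then $f\in\FP$ if and only if a closed system computes $f$ stably with settling time polynomial in $\ell(x)$. This system can be taken dyadic, of degree two, and with $a=(1,0,\ldots,0)$.
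\end{theorem}

\myparagraph{Proof architecture.}
Section~\ref{sec:program} turns $\TM$ into an arithmetic program which, given a budget $k\ge\ell(x)$, simulates about $k/\log k$ steps using $O(k)$ instructions. Section~\ref{sec:worker} turns the program into a polynomial map whose initial state depends on $k$. Section~\ref{sec:restart} builds the clock and eliminates $k$. Section~\ref{sec:quadratic} lowers the degree, and Section~\ref{sec:converse} assembles the proof.

\myparagraph{Amplifiers.}
The cubic $\sigma(t)=3t^2-2t^3$ maps $[0,1]$ into itself and satisfies $\sigma(1-t)=1-\sigma(t)$. Since $|\sigma(t)|\le4t^2$ for $|t|\le\frac12$, induction gives
\begin{equation}\label{eq:sigma}
4\,|\sigma^{[\mu]}(t)-b|\le(4|t-b|)^{2^\mu}\qquad(b\in\{0,1\},\ |t-b|\le\tfrac14).
\end{equation}
Put $S_M=\sigma^{[\mu]}$, where $\mu$ is least with $2^\mu\ge2M$. This integer polynomial is divisible by $t^M$, and
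\begin{equation}\label{eq:S}
|S_M(t)-b|\le|t-b|^M\quad(|t-b|\le\tfrac1{16}),\qquad S_M^\sharp(t)=O(t^M)\quad(0\le t\le1).
\end{equation}
Implied constants, and the thresholds meant by ``large'', never depend on the input, the time or the orbit. A prime denotes the next value of a coordinate.

\section{From Turing machines to arithmetic programs}
\label{sec:program}

\begin{definition}[Arithmetic program]
An \emph{arithmetic program} is a finite flowchart acting on finitely many counters $c_1,c_2,\ldots\in\N$ and on a finite vector $y$ of real registers. An instruction does one of the following:
\begin{itemize}
\item it assigns $y:=F(y)$, for a dyadic polynomial map $F$;
\item it increments or decrements a counter;
\item it branches on whether a counter is zero;
\item it branches on whether a real register is close to $0$ or close to $1$;
\item it halts, that is, it loops and changes nothing.
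\end{itemize}
The run on $x$ with \emph{budget} $k$ starts with $c_1=k$, the other counters zero, and $y=(2^{-k}x,2^{-k},0,\ldots,0)$.

The program is \emph{tame} if there are positive integers $B,k_*$ such that, whenever $k\ge\max(k_*,\ell(x))$, the run halts within $Bk$ steps, keeps $\|y\|\le B$, never decrements a zero counter, and branches on a real register only when it is within $2^{-k}$ of $0$ or $1$. Its \emph{result} $\Res(x,k)$ is $2^k$ times the final value of a designated tuple of registers.
\end{definition}

\begin{proposition}
\label{prop:program}
Put $\lambda=\lfloor\log k\rfloor+1$ and $s=\lfloor k/\lambda\rfloor$. There is a tame program whose result $(\hat f,\delta)\in\R^e\times\R$ satisfies, for $k\ge\max(k_*,\ell(x))$:
\begin{enumerate}
\item[(a)] if $\delta<1$, then $\TM$ halts on $x$ and $\hat f=f(x)$;
\item[(b)] if $s\ge\tau(x)$, then $0\le\delta\le d\,2^{\ell(x)-s}$.
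\end{enumerate}
\end{proposition}

\begin{proof}
Using a spare counter, a block can be repeated $c$ times, and the counter $c$ restored, with $O(c+1)$ extra steps. The program first computes $\lambda$ by repeated halving and $s$ by repeated subtraction, in $O(k)$ steps. To \emph{amplify} a register is to apply $\sigma$ to it $\lambda+4$ times. By~\eqref{eq:sigma}, this takes a value within $\frac15$ of a bit to within $(4/5)^{16k}\le2^{-5k}$ of that bit.

\myparagraph{Step 1: computing $\pi$.}
Complex numbers are stored in pairs of registers. For $m\ge2$ and real $\theta$ with $\theta^2\le2^m$,
\begin{equation}\label{eq:exp}
\bigl|(1+\ii\theta2^{-m})^{2^m}-\exp(\ii\theta)\bigr|\le2\theta^22^{-m}.
\end{equation}
Indeed, $|\ln(1+z)-z|\le|z|^2$ for $|z|\le\frac12$, and $|\exp z-1|\le2|z|$ for $|z|\le1$. The power is computed by $m$ halvings and $m$ squarings. The modulus does not decrease during the squarings, so the intermediate values are bounded by the final one.

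We use the classical iteration $p\mapsto p+\sin p$. Start from $p=25/8$, and for $m=2^4,2^5,\ldots,2^{\lambda+2}$ set
\[
p:=p+\operatorname{Im}\,(1+\ii p2^{-m})^{2^m}.
\]
Suppose that $|p-\pi|\le2^{-m/4}$ before a round, as holds initially. Since $|p+\sin p-\pi|\le|p-\pi|^3$, the error after the round is at most $2^{-3m/4}+2^{5-m}\le2^{-m/2}$. This is the hypothesis for the next round. After $O(k)$ steps in total, $|p-\pi|\le2^{-2k}$.

\myparagraph{Step 2: reading the input.}
Code a binary stack, with its top on the left, by $\langle\text{empty}\rangle=0$ and $\langle bw\rangle=(2b+1+\langle w\rangle)/4$. Let $X=\sum_jb_j2^j<2^k$ be a coordinate of $x$, and put $b_{-1}=0$. We compute an approximation of $\langle b_0\cdots b_{s-1}\rangle$.

The program forms $\zeta_{3k}=1+\ii pX2^{-3k}$ and then, in place, $\zeta_j=\zeta_{j+1}^2$ for $j=3k-1,\ldots,0$. Put $\psi_j=\pi X2^{-j}$. By~\eqref{eq:exp} with $\theta=pX2^{-j}$ and $m=3k-j$, for large $k$,
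\[
|\zeta_j-\exp(\ii\psi_j)|\le2^{5-k}+2^{-k}\le\tfrac1{100}\qquad(0\le j<s).
\]
For each $j<s$, as soon as $\zeta_j$ is available, the program computes
\[
\beta_b=\tfrac12-\tfrac5{16}\bigl(\operatorname{Im}\zeta_j+(-1)^b\operatorname{Re}\zeta_j\bigr)\qquad(b=0,1).
\]
Both numbers lie in $[0,1]$, because $\frac5{16}(\sqrt2+\frac1{50})<\frac12$. Modulo $2$ we have $X2^{-j}\equiv b_j+b_{j-1}/2+\rho$ with $0\le\rho<\frac12$. For $b=b_{j-1}$, therefore,
\[
\sin\psi_j+(-1)^b\cos\psi_j=\sqrt2\cos\bigl(\psi_j-\tfrac\pi4-\tfrac{b\pi}2\bigr)=(-1)^{b_j}\sqrt2\cos\bigl(\pi(\rho-\tfrac14)\bigr).
\]
This has sign $(-1)^{b_j}$ and modulus in $[1,\sqrt2]$. Hence $\beta_{b_{j-1}}$ is within $\frac3{16}+\frac1{160}<\frac15$ of $b_j$.

The program amplifies $\beta_0$ and $\beta_1$. It then updates two registers $R_0,R_1$, initially zero, simultaneously:
\[
R_b:=(1-\beta_b)\frac{1+R_0}4+\beta_b\frac{3+R_1}4\qquad(b=0,1).
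\]
Both stay in $[0,1]$. We claim that, before round $j$, the register $R_{b_j}$ is within $2^{1-5k}$ of $\langle b_{j+1}\cdots b_{s-1}\rangle$. This is clear for $j=s-1$. If it holds before round $j$, then after that round $R_{b_{j-1}}$ is within $2^{-5k}+\frac14\,2^{1-5k}\le2^{1-5k}$ of $\langle b_j\cdots b_{s-1}\rangle$. So after round $0$, the register $R_0$ is within $2^{1-5k}$ of the desired code. The cost, for all $d$ coordinates, is $O(k+s\lambda)=O(k)$.

\myparagraph{Step 3: running the machine.}
Represent each tape by two binary stacks. This gives a stack machine that takes the $d$ words of Step~2, removes their leading zeros, simulates $\TM$ on $x\bmod2^s$, and leaves each output on a stack with the most significant bit on top. There is an integer $C_1$ such that it halts within $C_1s$ steps whenever $s\ge\tau(x)$. The program simulates it for at most $C_1s$ steps, keeping its control state in the flowchart.

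Pushing $b$ is $R:=(2b+1+R)/4$, and popping a known top bit $b$ is $R:=4R-2b-1$. After $O(s)$ such operations the error is at most $4^{O(s)}2^{1-5k}$. This is at most $\frac1{16}$ for large $k$, because $s=o(k)$. A register thus lies in
\[
[-\tfrac1{16},\tfrac1{16}],\qquad[\tfrac3{16},\tfrac9{16}]\qquad\text{or}\qquad[\tfrac{11}{16},\tfrac{17}{16}],
\]
according as its stack is empty, has top $0$, or has top $1$. By the Weierstrass theorem, for each of these intervals some dyadic polynomial is within $\frac15$ of $1$ on it and within $\frac15$ of $0$ on the other two. To inspect a stack, the program evaluates these polynomials in spare registers, amplifies, and branches. The total cost is $O(s\lambda)=O(k)$.

\myparagraph{Step 4: the result.}
Let $\gamma=0$ if the stack machine has halted and $\gamma=1$ otherwise. If $\gamma=0$, the program pops each output stack and applies $Y:=2Y+b2^{-k}$ to a fresh register for each bit $b$. This is exact and costs $O(k)$. It keeps $Y\le1$ for large $k$, since there are $O(s)$ bits. If $\gamma=1$, these registers stay zero. Finally, using $s$ halvings, the program stores $2^{-k}\delta$, where
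\[
\delta=\gamma+2^{-s}(x_1+\cdots+x_d).
\]
If $\delta<1$, then $\gamma=0$ and $x\bmod2^s=x$, which gives~(a). If $s\ge\tau(x)$, then $\gamma=0$, which gives~(b). The bounds above show that the program is tame, whether or not $\TM$ halts.
\end{proof}

\section{From arithmetic programs to polynomial maps with a budget}
\label{sec:worker}

\begin{lemma}
\label{lem:worker}
For every tame program there are dyadic polynomial maps $Q$, $\Init(x,h,H,q)$ and $\Out$, and an integer $A_0$, with the following property. Let $k\ge\ell(x)$ be large, let $\xi=2^{-A_0k^2}$, and let $t\le3k$. Suppose that
\[
\|W_0-\Init(x,2^{-k},2^k,2^{-k^2})\|\le\xi,\qquad\|W_{i+1}-Q(W_i)\|\le\xi\quad(0\le i<t).
\]
Then $\|W_t\|\le2^{k+1}$. If also $t\ge k$, then $\|\Out(W_t)-\Res(x,k)\|\le2^{-k-1}$. Each coordinate of $\Init$ is one of $0,1,h,H,q,hx_1,\ldots,hx_d$.
\end{lemma}

\begin{proof}
Put $\theta=2^{-k}$. The state is $W=(\hat h,\hat H,\chi,\kappa,y)$. The first two coordinates hold $\theta$ and $\theta^{-1}$. The vector $\chi$ has a coordinate for each instruction and indicates the current one. The coordinate $\kappa_j$ holds $\theta^{c_j}$, and $y$ holds the real registers. Accordingly, let
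\[
\Init(x,h,H,q)=\bigl(h,\ H,\ \chi_{\mathrm{start}},\ (q,1,\ldots,1),\ (hx,h,0,\ldots,0)\bigr),
\]
and let $\Out$ be $\hat H$ times the designated registers.

Choose $L\ge2$ so that every assignment is $(L-1)$-Lipschitz on $\|y\|\le B+1$. Put $M=4+\lceil4B\log L\rceil$ and $A_0=B+2$. To each edge $\alpha$ of the flowchart we attach three items.
\begin{itemize}
\item Its guard $b_\alpha$ is $\kappa_j$ or $1-\kappa_j$ for the outcomes $c_j=0$ and $c_j>0$ of a counter test. It is $y_j$ or $1-y_j$ for the outcomes $1$ and $0$ of a register test. It is $1$ otherwise.
\item Its multiplier $m_{\alpha,j}$ is $\hat h$ if the edge increments $c_j$, is $\hat H$ if it decrements $c_j$, and is $1$ otherwise.
\item Its map $F_\alpha$ is the assignment it performs, or the identity.
\end{itemize}
With $\omega_\alpha=S_M(\chi_{\mathrm{source}(\alpha)}\,b_\alpha)$, define $Q_0$ by $\hat h'=\hat h$, $\hat H'=\hat H$ and
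\[
\chi_\nu'=\sum_{\mathrm{target}(\alpha)=\nu}\omega_\alpha,\qquad
\kappa_j'=\kappa_j\sum_\alpha\omega_\alpha m_{\alpha,j},\qquad
y'=\sum_\alpha\omega_\alpha F_\alpha(y).
\]
Let $Q=Q_0^{[B]}$. Inserting the intermediate states turns $(W_i)$ into a sequence of $Bt\le3Bk$ steps of $Q_0$, each with error at most $\xi$.

The errors in $\hat h$ and $\hat H$ stay $O(k\xi)$. Let $\bar\chi,c_j,\bar y$ describe the program after $i$ steps. We prove by induction that after $i\le Bt$ steps of $Q_0$,
\begin{equation}\label{eq:worker}
\|\chi-\bar\chi\|\le\theta,\qquad|\kappa_j\theta^{-c_j}-1|\le(i+1)\theta^2,\qquad\|y-\bar y\|\le L^{i+1}\theta^{M-1}.
\end{equation}
The last bound is at most $\theta^3$, by the choice of $M$. Since $c_j\le(B+1)k$, we have $\xi\theta^{-c_j}\le2^{-k^2}$. In particular~\eqref{eq:worker} holds for $i=0$.

Assume~\eqref{eq:worker}. All guards are bounded by $B+2$, and those of the current instruction are within $2\theta$ of their truth values. By~\eqref{eq:S}, $\omega_\alpha=1+O(\theta^M)$ for the edge taken by the program, and $\omega_\alpha=O(\theta^M)$ for every other edge. The new error in $\chi$ is therefore $O(\theta^M)+\xi\le\theta$. The ratio of any two multipliers is $O(\theta^{-2})$, so the relative error in $\kappa_j$ grows by
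\[
O(\theta^{M-2}+k\xi\theta^{-1}+2^{-k^2})\le\theta^2 .
\]
The new error in $y$ is at most $(L-1)L^{i+1}\theta^{M-1}+O(\theta^M)+\xi\le L^{i+2}\theta^{M-1}$. This completes the induction.

The bound on $\|W_t\|$ follows. If $t\ge k$, the program has halted, and the error in $\Out(W_t)$ is $O(\theta^2)$.
\end{proof}

\section{From a supplied budget to a closed system}
\label{sec:restart}

In this section we number time from a large constant $k_0$ instead of $0$. An \emph{orbit} means an $\eta$-orbit indexed by $k_0\le n\le N$, where $N$ is arbitrary and $\eta\le2^{-N^3}$. All assertions concern times up to $N$. Put $k_j=2^jk_0$. \emph{Stage} $j$ consists of the times $k_j<n\le k_{j+1}$. Superscripts $i$ are taken modulo~$3$.

\subsection{The clock}

The clock has three gates, and gate $j\bmod3$ is open during stage $j$. They are advanced by a signal $u$ which, during the stage $k<n\le2k$, follows
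\[
u_n\approx2^{-D^{n-k-1}(2k-n)^2}.
\]
The first factor in the exponent makes $u_n$ doubly exponentially small up to time $2k-1$. The second brings it back to $1$ at time $2k$. This pulse moves the gates and launches the signal for the next stage.

\begin{lemma}[Clock]
\label{lem:clock}
Let $A\ge6$ and $D\ge4$ be integers. There are $k_0$, a dyadic polynomial map in the variables $(h,H,q,u,v,w,g^0,g^1,g^2)$, and a dyadic initial state, such that every orbit satisfies:
\begin{enumerate}
\item[(i)] $h_n,H_n,q_n$ equal $2^{-n},2^n,2^{-n^2}$ up to relative error $2^{-An^2}$;
\item[(ii)] in stage $j$, $g^i_n$ is within $2^{-An^2}$ of $1$ if $i\equiv j$, and within $2^{-An^2}$ of $0$ otherwise;
\item[(iii)] if $i\not\equiv j$, then at the last time $n=k_{j+1}$ of stage $j$ we have $|g^i_n|\le2^{-D^{k_j-1}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=\max(D+6,7A)$ and $S=S_M$. The map is
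\begin{align*}
h'&=h/2, & u'&=(uv)^D+S(u)\,qH^2/2,\\
H'&=2H, & v'&=(vw^2)^D+S(u)\,H^2/8,\\
q'&=qh^2/2, & w'&=w^D+S(u)/2,
\end{align*}
\[
(g^i)'=S\bigl((1-u)g^i+ug^{i-1}\bigr).
\]
At time $k_0$ let $(h,H,q)=(2^{-k_0},2^{k_0},2^{-k_0^2})$, $(u,v,w)=(1,0,0)$ and $(g^0,g^1,g^2)=(0,0,1)$. The implied constants below depend only on $A$ and $D$, and $k_0$ is chosen large in terms of them.

The updates of $h,H,q$ are monomials. Their accumulated relative errors are $O(N^2\eta)\le2^{-AN^2}$, which proves~(i).

\myparagraph{Step 1: the reference signal.}
Say that there is a \emph{pulse} at time $k$ if
\[
|u_k-1|\le2^{-k^2}\qquad\text{and}\qquad|v_k|,|w_k|\le2^{-k^3}.
\]
There is a pulse at $k_0$. Assume that there is one at $k=k_j$. We show that there is one at $2k$.

For $k<n\le2k$, put $r=2k-n$, $\varepsilon_n=2^{-D^{n-k-1}}$, and
\[
(\bar u_n,\bar v_n,\bar w_n)=\bigl(\varepsilon_n^{\,r^2},\ \varepsilon_n^{\,1-2r},\ \varepsilon_n\bigr).
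\]
Since $\varepsilon_{n+1}=\varepsilon_n^D$ and $r^2+1-2r=(r-1)^2$, this reference sequence is an exact orbit of the monomial map $(u,v,w)\mapsto((uv)^D,(vw^2)^D,w^D)$. Let $E_n$ be the largest of $|\ln(u_n/\bar u_n)|$, $|\ln(v_n/\bar v_n)|$ and $|\ln(w_n/\bar w_n)|$. The estimates below also show that these three ratios are positive.

\myparagraph{Step 2: the launch.}
The reference values at time $k+1$ are $2^{-(k-1)^2}$, $2^{2k-3}$ and $\frac12$. By~(i), they agree with $q_kH_k^2/2$, $H_k^2/8$ and $\frac12$ up to relative error $O(2^{-6k^2})$. By~\eqref{eq:S}, $|S(u_k)-1|\le2^{-Mk^2}$. The three monomial terms have modulus at most $2^{-k^3}$, whereas the reference values are at least $2^{-k^2}$. Rounding adds a relative error $O(\eta)$. Hence $E_{k+1}\le2^{-5k^2}$.

\myparagraph{Step 3: between two pulses.}
For $k<n<2k$, put $\Lambda_n=D^{n-k-1}r^2$, so that $\bar u_n=2^{-\Lambda_n}$. When $r\ge2$ we have $\Lambda_{n+1}/\Lambda_n=D(1-1/r)^2\ge1$. Thus $\Lambda_n\ge(k-1)^2$.

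Suppose that $E_n\le\ln2$. The three monomial terms equal the reference values at time $n+1$ up to factors between $\exp(-3DE_n)$ and $\exp(3DE_n)$. These reference values are all at least $2^{-D\Lambda_n}$, because $(r-1)^2$, $3-2r$ and $1$ are all at most $r^2$. By~\eqref{eq:S}, the terms containing $S(u_n)$, together with their rounding errors, are $O(2^{4k-M\Lambda_n})$. Relative to the monomial terms they are therefore
\[
O\bigl(2^{4k-(M-D)\Lambda_n}\bigr)=O\bigl(2^{4k-6(k-1)^2}\bigr).
\]
Rounding the monomial terms adds a relative error $\eta$. It follows that
\[
E_{n+1}\le3DE_n+2^{-5k^2}.
\]
By induction, $E_n\le(3D)^k2^{-5k^2}\le2^{-4k^2-1}$ throughout the stage.

At time $2k$ we have $r=0$. Hence $|u_{2k}-1|\le2^{-(2k)^2}$ and $0<v_{2k},w_{2k}\le2^{1-D^{k-1}}\le2^{-(2k)^3}$, which is a pulse. So there is a pulse at every $k_j$. In between,
\begin{equation}\label{eq:off}
0<u_n\le2^{1-\Lambda_n}\le\min\bigl(2\varepsilon_n,\ 2^{-n^2/5}\bigr)\qquad(k<n<2k).
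\end{equation}

\myparagraph{Step 4: the gates.}
The value $u_n$ is within $2^{-n^2/5}$ of $1$ at the times $k_j$, and within the same distance of $0$ at all other times. With exact Boolean values, the gate equations shift the open gate by one at each $k_j$ and otherwise change nothing. This is the pattern in~(ii).

Suppose that the gates at time $n$ are within $2^{-An^2}$ of their Boolean values, as they are at time $k_0$. Then each argument of $S$ is within $O(2^{-n^2/5})\le2^{-n^2/6}$ of the correct bit. The new error is at most $2^{-Mn^2/6}+O(\eta)\le2^{-A(n+1)^2}$, since $M\ge7A$. This proves~(ii).

For~(iii), let $k=k_j$ and $i\not\equiv j$. We show that $|g_n^i|\le\varepsilon_n$ for $k<n\le2k$. This holds for $n=k+1$, where $\varepsilon_n=\frac12$. If it holds at some $n<2k$, then~(ii) and~\eqref{eq:off} give
\[
a_n:=(1+u_n)|g^i_n|+u_n|g^{i-1}_n|\le\min\bigl(6\varepsilon_n,\ 2^{-n^2/6}\bigr).
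\]
Since $M\ge D+1$,
\[
|g^i_{n+1}|\le(1+\eta)S^\sharp(a_n)=O\bigl(\varepsilon_n^D\,2^{-n^2/6}\bigr)\le\varepsilon_{n+1}.
\]
The case $n=2k$ is~(iii).
\end{proof}

\subsection{Restarting the computation}

We run three copies of the map of Lemma~\ref{lem:worker}. Each copy computes during one stage, displays its result during the next, and is erased during the third.

\begin{theorem}[Elimination of the budget]
\label{thm:restart}
For every tame program there are a constant $K$ and a closed dyadic system, with output coordinates $o$, that has the following property. On every orbit on $x$, for each $n\ge K+8\ell(x)$, there is an integer $k\ge\max(3,k_*,\ell(x))$ with
\[
n/5\le k\le n\qquad\text{and}\qquad\|o_n-\Res(x,k)\|\le2^{-k}.
\]
The input coordinates obey $x'=x$, and the coordinate $h$ of the clock is part of the state.
\end{theorem}

\begin{proof}
Take $Q,\Init,\Out,A_0$ from Lemma~\ref{lem:worker}, and let $\Delta\ge2$ be an integer bounding the degree of $Q$. Use the clock with $A=\max(6,A_0+1)$ and $D=(3\Delta)^2$. The state consists of $x$, the clock, and vectors $W^0,W^1,W^2,o$ that are initially zero. With $\gamma^i=g^i+g^{i+1}$, set
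\begin{equation}\label{eq:restart}
(W^i)'=\gamma^i\,Q(W^i)+(1-\gamma^i)\Init(x,h,H,q),\qquad o'=\sum_{i=0}^2g^{i+1}\Out(W^i).
\end{equation}
Rounding changes $x$ by a relative amount $O(N\eta)$ in total.

Let $K_1\ge2k_0$ be a large constant. Call $j$ \emph{good} if $k_j\ge\max(K_1,\ell(x))$. In Steps~1 to~3, $j$ is good, $k=k_j$, $i\equiv j$ and $\xi=2^{-A_0k^2}$.

\myparagraph{Step 1: growth before time $k$.}
Up to time $k$, the gates are bounded by $2$ and $\Init$ is bounded by $2^{k+1}$. So $Y_n=2+\|W^i_n\|$ satisfies $Y_{n+1}\le2^{2k}Y_n^\Delta$ and $Y_{k_0}=2$. It follows that $\log Y_k\le(2k+1)\Delta^k$, and hence
\[
\|Q^\sharp(|W^i_k|)\|\le2^{(2\Delta)^k}.
\]
This bound assumes nothing about the success of earlier attempts.

\myparagraph{Step 2: erasure at time $k$.}
Time $k$ ends stage $j-1$, and neither $i$ nor $i+1$ is congruent to $j-1$. By Lemma~\ref{lem:clock}(iii),
\[
|g^i_k|,\ |g^{i+1}_k|\le2^{-D^{k/2-1}}=2^{-(3\Delta)^{k-2}}.
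\]
Together with Step~1, this shows that $\gamma_k^iQ(W^i_k)$ and its rounding error are at most $2^{-k^3}$. Applying Lemma~\ref{lem:clock}(i) to the other term of~\eqref{eq:restart}, we obtain
\[
\|W^i_{k+1}-\Init(x,2^{-k},2^k,2^{-k^2})\|\le2^{-Ak^2+O(k)}\le\xi .
\]

\myparagraph{Step 3: the next three stages.}
For $k<n\le4k$ we have $|\gamma^i_n-1|\le2^{1-Ak^2}$. If $\|W^i_n\|\le2^{k+1}$, then $Q^\sharp(|W^i_n|)$ and $\Init$ are bounded by $2^{O(k)}$, so that
\[
\|W^i_{n+1}-Q(W^i_n)\|\le2^{-Ak^2+O(k)}\le\xi .
\]
We may thus apply Lemma~\ref{lem:worker} inductively to $W^i_{k+1},W^i_{k+2},\ldots$\,. It gives $\|W^i_n\|\le2^{k+1}$ for $k<n\le4k+1$, and
\begin{equation}\label{eq:display}
\|\Out(W^i_n)-\Res(x,k)\|\le2^{-k-1}\qquad(2k<n\le4k).
\end{equation}
For $4k<n<8k$, both gates in $\gamma^i_n$ have modulus at most $2^{-An^2}$. If $\|W^i_n\|\le2^{n+1}$, then the two terms of $W^i_{n+1}$ in~\eqref{eq:restart}, with their rounding errors, are at most $1$ and $2^{n+1}$ respectively. By induction,
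\begin{equation}\label{eq:size}
\|W^i_n\|\le2^{n+1}\qquad(k<n\le8k).
\end{equation}

\myparagraph{Step 4: the output.}
Put $K=8K_1+1$, and let $n\ge K+8\ell(x)$. Choose $j$ with $2k_j<n-1\le4k_j$. Then $k_{j-1}\ge(n-1)/8$, so $j-1$, $j$ and $j+1$ are all good. The time $n-1$ lies in the range of~\eqref{eq:size} for each of them. All three copies are therefore bounded by $2^n$ at that time.

Since $n-1$ belongs to stage $j+1$, Lemma~\ref{lem:clock}(ii) gives
\[
\|o_n-\Out(W^j_{n-1})\|\le2^{-A(n-1)^2+O(n)}\le2^{-k_j-1}.
\]
Together with~\eqref{eq:display}, this proves the theorem with $k=k_j$.
\end{proof}

\begin{remark}
This is consistent with the two impossibility results of~\cite{Bou26a}, which exclude exact phase selection and rounding in a number of steps independent of the input. Our gates are approximate, and the time at which the output becomes correct grows with $\ell(x)$.
\end{remark}

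\section{From closed systems to raw quadratic systems}
\label{sec:quadratic}

Time is again numbered from $0$.

\begin{lemma}
\label{lem:quadratic}
For every closed dyadic system $(G,a)$ there are an integer $L$ and a dyadic system of degree two, started from $(x,1,0,\ldots,0)$, with the following properties.
\begin{enumerate}
\item[(a)] Its output is zero at times $0$ and $1$. At time $n\ge2$ it is the output of $(G,a)$ at time $\lfloor(n-2)/L\rfloor$.
\item[(b)] Along an $\eta$-orbit with $n\eta\le1$, its output at time $n\ge2$ equals, up to relative error $O(\eta)$, the output of an $O(n\eta)$-orbit of $(G,a)$ at time $\lfloor(n-2)/L\rfloor$.
\end{enumerate}
There is also a raw dyadic system of degree two that satisfies~(a).
\end{lemma}

\begin{proof}
Choose $L\ge2$ with $\deg G\le2^{L-1}$. The new state consists of $x$, a coordinate $\iota$ that starts at $1$, blocks numbered $0,\ldots,L-1$, and the outputs. Block $i$ has one coordinate for each monomial of degree at most $2^i$ in the variables of $G$, including the monomial $1$. The updates are as follows.
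\begin{itemize}
\item We set $x'=0$ and $\iota'=0$.
\item For $i\ge1$, a monomial of block $i$ is copied from block $i-1$ if it occurs there. Otherwise it is computed as a product of two nonconstant monomials of block $i-1$.
\item Block $0$ receives $(1,G)$, written as a linear function of block $L-1$, plus $(\iota,x,\iota a)$.
\item Each output receives the sum, over all blocks, of the coordinates that stand for the corresponding output variable of $G$.
\end{itemize}
No update has a constant term. By induction, at time $1+tL+i$ with $0\le i<L$, block $i$ lists the monomials of $G^{[t]}(x,a)$ and all other blocks vanish. This gives~(a).

In an $\eta$-orbit the same blocks vanish exactly, because the corresponding components of $P^\sharp$ do. The coordinate for the monomial $1$ in the active block is $1+O(n\eta)$ up to time $n$. Let $z_t$ be the degree-one part of block $0$ at time $1+tL$. During the next $L-1$ steps, each nonconstant monomial of $z_t$ is formed with relative error $O(\eta)$. Thus $|z_{t+1}-G(z_t)|\le O(n\eta)\,G^\sharp(|z_t|)$. Also $z_0$ equals $(x,a)$ up to relative error $O(\eta)$. This gives~(b).

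For a raw system, use $1-\iota$ as a coordinate in place of $\iota$.
\end{proof}

\section{Converse implications and completion of the proof}
\label{sec:converse}

\subsection{From closed systems back to function classes}

\begin{proposition}
\label{prop:converse}
Let $\mathcal{C}$ be as in Theorem~\ref{thm:equivalence}. If a closed system computes $f$ with settling time $T\in\mathcal{C}$, then $f\in\mathcal{C}$. If it computes $f$ stably with settling time polynomial in $\ell(x)$, and $f$ has polynomial output length, then $f\in\FP$.
\end{proposition}

\begin{proof}
Written over a common denominator, $z_n(x)$ has $2^{O(n)}\ell(x)$ bits and is computable in time polynomial in this bound. So the result of rounding $\pi_I(z_n(x))$ to a nearest point of $\N^e$ is an elementary function of $(x,n)$, that is, it belongs to $\mathcal{E}^3\subseteq\mathcal{C}$. Substituting $n=T(x)$ gives $f\in\mathcal{C}$.

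For the second claim, let $N\ge T(x)$ be given by an integer polynomial in $\ell(x)$. Iterate $P$ for $N$ steps in floating-point arithmetic, with mantissas of $p=(N+\ell(x)+c)^c+c'$ bits and with unbounded exponents written in binary. Evaluate $P$ by forming its terms and adding them. Each operation, and each conversion of an input or a constant, has relative error at most $2^{1-p}$. The result is therefore an $O(2^{-p})$-orbit. For a large constant $c'$, stability puts its final output within $\frac14$ of $f(x)$.

An operation on numbers with exponents of modulus at most $E$ produces an exponent of modulus at most $2E+O(p)$. There are $O(N)$ operations, so all exponents have polynomially many bits. Each operation takes polynomial time: in a sum of nonzero numbers whose exponents differ by more than $2p$, the smaller is discarded. The final rounding takes polynomial time because $f(x)$ has polynomial length.
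\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Apply Theorem~\ref{thm:restart} to the program of Proposition~\ref{prop:program}, with time numbered from $k_0$. Write its output as $o=(o^f,o^\delta)$. Add coordinates $Y$ and $\varphi$, initially zero, with
\[
Y'=o^f,\qquad\varphi'=1-4(o^\delta)^2-\Xi,\qquad\text{where }\ \Xi=2^{K+8}\,h\,(1+x_1+\cdots+x_d)^8 .
\]
On the exact orbit, $\Xi_n\ge2^{K+8\ell(x)-n}$ and $\Xi_n=O(2^{8\ell(x)-n})$.

Suppose that $\varphi_{n+1}\ge\frac12$. Then $\Xi_n<1$, so $n\ge K+8\ell(x)$ and Theorem~\ref{thm:restart} applies at time $n$. Let $(\hat f,\delta)=\Res(x,k)$ for the budget $k$ that it provides. We also have $|o_n^\delta|<\frac12$, so $\delta<\frac12+2^{-k}<1$. By Proposition~\ref{prop:program}(a), $\TM$ halts on $x$ and $\|Y_{n+1}-f(x)\|\le2^{-k}\le\frac14$.

Now suppose that $n\ge C'\tau(x)\log\tau(x)$, for a large constant $C'$. Then $n\ge K+8\ell(x)$, and every $k\ge n/5$ satisfies
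\[
s=\Bigl\lfloor\frac{k}{\lfloor\log k\rfloor+1}\Bigr\rfloor\ge\tau(x)+3+\log d .
\]
By Proposition~\ref{prop:program}, $0\le\delta\le\frac18$ and $\hat f=f(x)$. On the exact orbit we get $|o^\delta_n|\le\frac14$ and $\Xi_n\le\frac14$, so $\varphi_{n+1}\ge\frac12$. Moreover $\|f(x)\|\le B2^n$, by tameness. On every orbit in the sense of Section~\ref{sec:restart}, it follows that
\[
\|Y_{n+1}-f(x)\|\le2^{-n/5}+O(2^n\eta).
\]

Renumber time from $0$, and apply Lemma~\ref{lem:quadratic} with $(Y,\varphi)$ as outputs. Its raw system satisfies~(a) and~(b) for a large $C$. For the last assertion we use part~(b) of that lemma. When $C$ is large, $\eta\le2^{-(n+C)^4}$ implies $O(n\eta)\le2^{-(n+k_0)^3}$, which is the precision required in Section~\ref{sec:restart}. The additional error in the output is $O(n2^n\eta)$, and is absorbed by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
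Every $f\in\mathcal{C}$ is computed by a Turing machine whose running time is bounded by a function in $\mathcal{C}$. This is immediate for total computable functions, and classical for $\mathcal{E}^r$ with $r\ge3$ and for primitive recursion~\cite{Cob65,MR67}. Then $C\tau\log\tau$ is also bounded by a function in $\mathcal{C}$. Since $\tau\log\tau\ge2$, Theorem~\ref{thm:simulation}(a) gives $(1)\Rightarrow(2)$. The implication $(2)\Rightarrow(3)$ is trivial, and $(3)\Rightarrow(1)$ is Proposition~\ref{prop:converse}. For $\FP$, combine the last assertion of Theorem~\ref{thm:simulation} with the second part of Proposition~\ref{prop:converse}.
\end{proof}

\section{Conclusion}

A quadratic map can generate its own precision, read a raw integer, simulate a Turing machine with logarithmic overhead, and certify its answer. Its settling time alone then characterizes primitive recursion and the Grzegorczyk classes from $\mathcal{E}^3$ on. What the external parameter of~\cite{Bou26a,Bou26b} provides is control over the size of the state, and Proposition~\ref{prop:overshoot} shows that a fast closed system cannot in general keep this control.

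Two questions remain open. By Proposition~\ref{prop:lower}, the bound $O(\tau\log\tau)$ cannot be replaced by $o(\tau)$, but we do not know whether $O(\tau)$ is attainable. The logarithm comes only from the amplification in Section~\ref{sec:program}. We also do not know whether the stability condition can be dropped from the characterization of $\FP$.

\end{document}
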